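# One Gradient Step Suffices: A Short Generalization Analysis of In-Context Learning with a Nonlinear Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. [1] state that SGD trains a one-layer Transformer with softmax attention and a ReLU perceptron to zero generalization error on a family of in-context classification tasks. We give a short proof of this guarantee under their bounds on the width, batch size, prompt length, noise and number of iterations, with all four weight matrices trained. The first update is nearly rank one and already gives margin above one on almost every prompt. The hinge loss then keeps the weights in place. The original statement needs two repairs, and we show that neither can be omitted: a vanishing fraction of test prompts must be excluded, and the unspecified initialization scale must grow with the width. Our result covers every constant step size and every constant normalized scale.

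## 1 Introduction

A Transformer that sees a few labeled examples in its prompt can often label a new input without any change to its weights [3]. Garg et al. [4] cast this ability, called in-context learning (**ICL**), as a supervised problem over prompts. For regression, the training dynamics were analyzed in [5] with linear attention and in [6] with softmax attention.

Li et al. [1] consider classification, with nonlinearities in both the attention and the perceptron. Their main result, Theorem 1 of [1], is an in-domain generalization guarantee. Its proof follows the query, key, value and output matrices through a coupled induction over the whole run, and tracks sets of "lucky" neurons along the way. A later paper [2] treats a modified data model. We know of no other proof of the theorem of [1]. This paper makes three contributions.

First, we replace the coupled induction by the computation of one gradient at initialization. We need no lucky neurons, no recursion for the attention weights, and no information about the direction of any later gradient.

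Second, the proof needs less width and smaller batches than [1]. It covers every stopping time up to the prescribed one, as well as tasks absent from training.

Third, we show why the statement must be repaired. The population loss cannot be exactly zero, and the conclusion fails for some values of the initialization scale, which [1] leaves open.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. Asymptotic statements refer to $M_1\to\infty$, where $M_1$ is the number of relevant patterns, and $M_1$ is always taken sufficiently large. In the proofs, $C$ is an absolute constant that may change between occurrences.

## 2 Problem Formulation

The model is that of [1]. An example $(P,y)$ consists of a prompt $P=(p_1,\dots,p_{l+1})$ and a label $y\in\{\pm1\}$. The demonstrations are $p_i=(x_i,y_iq)\in\mathbb R^{d_\mathcal X+d_\mathcal Y}$ with $y_i\in\{\pm1\}$, and the query is $p_{l+1}=(x_{l+1},0)$. The network computes

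$$
s_i=\frac{\exp(p_i^\top W_K^\top W_Qp_{l+1})}{\sum_{i'\le l}\exp(p_{i'}^\top W_K^\top W_Qp_{l+1})},\qquad z=\sum_{i\le l}s_ip_i,\qquad F(\Psi;P)=a^\top\mathrm{Relu}(W_OW_Vz). \tag{1}
$$

Here $\Psi=(W_Q,W_K,W_V,W_O)$. The matrices $W_Q,W_K$ have $m_a$ rows, $W_V$ has $m_b$ rows, $W_O\in\mathbb R^{m\times m_b}$, and $m_a,m_b\ge d_\mathcal X+d_\mathcal Y$. The loss is $\ell=\max\{0,1-yF\}$.

**Training Algorithm.** All four matrices are updated by SGD with step size $\eta$ on fresh batches of $B$ examples, with $\mathrm{Relu}'(0)=0$. Thus $T$ iterations use $N=BT$ examples. Initially, the diagonal of $W_V$ and the first $d_\mathcal X$ diagonal entries of $W_Q,W_K$ equal $\delta\in(0,0.1)$, and their other entries vanish. The matrix $W_0:=W_O^{(0)}$ has rows $w_i^\top$ and independent $\mathcal N(0,\xi^2)$ entries. The entries of $a$ are independent, uniform on $\{\pm1/m\}$, and never updated. We write

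$$
\omega=\xi\sqrt{m_b/m},\qquad \zeta=\eta\omega \tag{2}
$$

for the normalized initialization scale and the effective step size.

## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**P1. The initial attention already votes for the correct label.** It measures inner products, so it favors demonstrations that share the query's relevant pattern.

**P2. One step teaches the value matrix to read this vote.** Within a batch, the feature parts are spread over $M_1$ orthogonal directions and average out. The label parts all lie on one line and add up.

**P3. Later steps barely move the weights.** An example with margin above one has zero gradient. The remaining examples are so rare that their gradients can be summed in norm.

### 3.2 Training Data Modeling

There are pairwise orthogonal relevant patterns $\mu_1,\dots,\mu_{M_1}$ and irrelevant patterns $\nu_1,\dots,\nu_{M_2}$, with $M=M_1+M_2\ge M_1^2$. These vectors and $q$ have norm $\beta=\Theta(\log\log M_1)$. The inputs are

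$$
x_i=\lambda_i\mu_{j_i}+\kappa_i\nu_{k_i}+n_i,\qquad \lambda_*\le\lambda_i\le1,\quad |\kappa_i|\le1,\quad \|n_i\|\le\tau=O(1/M_1). \tag{3}
$$

In particular $\|p_i\|\le2\beta$, $m_b\ge M$, $M_2\ge M/2$ and $e^{\beta^2}=M_1^{o(1)}$.

A task is a pair $(j_+,j_-)$ of distinct indices. It gives label $\pm1$ to inputs with $j_i=j_\pm$, and independent uniform signs to all other inputs. Each demonstration independently takes each of $j_+,j_-$ with probability $\alpha/2$, and each other index with probability $(1-\alpha)/(M_1-2)$. The training tasks cover the patterns uniformly: all indices occur equally often as $j_+$, and equally often as $j_-$.

The sampling law is only partly specified in [1], and we complete it as follows.

- Examples are i.i.d. and independent of the initialization. The task is uniform among the training tasks, and $j_{l+1}$ is uniform on $\{j_+,j_-\}$.
- The $k_i$ are independent and uniform, as in Eq. (105) of [1]. The bound $\lambda_i\le1$ is the one used in Appendix B.2 of [1].
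- The coefficients $(\lambda_i,\kappa_i)_i$ have any joint law that is independent of the task, indices and labels.
- The noise may depend arbitrarily on the rest of its example.

The *vote* of an example is $\rho(\Psi)=y\sum_{i\le l}s_iy_i\in[-1,1]$. We call the example **informative** if $\rho(\Psi^{(0)})\ge1/2$. This is a property of the data alone, because the initial attention is deterministic.

### 3.3 In-Domain Generalization with Sample Complexity Analysis

Theorem 1 of [1] assumes $m\ge\epsilon_m^{-2}M_1^2\log N$ with $\epsilon_m\in(0,1/2)$, $B=\Omega(M_1\log M_1)$ and $l=\Omega(\log M/\alpha)$. It asserts zero generalization error on the training tasks, with high probability, after

$$
T=\Theta\big(\sqrt M\,\lambda_*^{-1}\eta^{-1}(1-\epsilon_m-\tau M_1)^{-1/2}(C-\alpha^{-1})^{-1}\big) \tag{4}
$$

iterations. The last two factors are of constant order. No range is given there for $\eta$ or $\xi$, and we use the following one.

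**Condition 1.** For the absolute constant $C_0$ fixed in Appendix A,

$$
\delta^2\lambda_*^2\beta^2\ge\log(400/\alpha),\qquad \min\{\omega,\zeta\}\ge C_0/\beta,\qquad \zeta\le M_1^{1/20},\qquad \eta\ge M^{-1/4}.
$$

Since $\beta\to\infty$, **Condition 1 holds automatically when $\alpha,\delta,\lambda_*,\eta,\omega$ are fixed positive constants**, however small.

**Theorem 1** (In-Domain Generalization). *Assume Condition 1, $m\ge M_1^2$, $B\ge M_1$ and $l\ge16\log M/\alpha$. With probability $1-O(M_1^{-1/10})$, the following hold simultaneously for all $1\le T\le M^{4/5}$.*

1. *The model $\Psi^{(T)}$ has zero loss on every informative example.*
2. *On every task, whether or not it is a training task, a fresh example has zero loss with probability at least $1-M^{-0.95}$, and the expected loss is at most $M^{-1/2}$.*

**Remark 1.** The hypotheses of [1] on $m,B,l$ imply ours. Condition 1 gives $\lambda_*^{-1}\le\beta$, so the $T$ in (4) is $O(\beta M^{3/4})$ and is covered. The proof in [1] also discards atypical prompts, through the Chernoff bound in its Eq. (37).

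### 3.4 How Does the Trained Transformer Learn in Context?

Let $\bar\rho$ be the average of the initial votes over the first batch, and put $b=\sum_ia_iw_i$ and $\hat q=(0,q/\beta)$. Let $\Psi^*$ agree with $\Psi^{(0)}$ except that

$$
W_V^*=W_V^{(0)}+\tfrac12\eta\beta\bar\rho\,b\,\hat q^\top. \tag{5}
$$

Let $\mathcal S$ be the set of $\Psi$ whose four matrices each lie within operator distance $R=M_1^{-1/40}$ of those of $\Psi^*$. Under the hypotheses of Theorem 1, the next two statements hold with probability $1-O(M_1^{-1/10})$.

**Proposition 1.** *Every $\Psi\in\mathcal S$ satisfies $yF(\Psi;P)>1$ on every informative example.*

**Proposition 2.** *$\Psi^{(t)}\in\mathcal S$ for all $1\le t\le M^{4/5}$.*

Thus attention selects demonstrations and the perceptron decodes their labels, which is the mechanism proposed in [1]. Under Condition 1, however, the selection is present from the start. The growth of $W_Q$ and $W_K$ asserted in Proposition 1 of [1] is not needed and does not occur.

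### 3.5 Can the Two Repairs Be Avoided?

**Proposition 3.**

*(a) If $M_1\ge4$ and there is no noise, every $\Psi$ has positive expected loss on the training distribution.*

*(b) Fix all parameters except $m$ and $\xi$, and let $m\to\infty$ with $\xi=o(\sqrt m)$. With probability $1-O(e^{-m_b})$, the loss of $\Psi^{(T)}$ is $1-o(1)$ on every example.*

*(c) The conclusion of (b) also holds as $M_1\to\infty$ if $\xi\le m^{-1/2}$, $m=\Omega(m_b)$ and $\eta T=O(\sqrt M)$.*

By (a), some test prompts must be excluded. By (b), a theorem valid for all large $m$, with $T$ independent of $m$, requires $\xi=\Omega(\sqrt m)$. This is the normalization (2). By (c), the common choice $\xi=m^{-1/2}$ fails at the time (4), for constant $\lambda_*$, even when $m$ and $m_b$ are both of order $M$.

We do not claim that Condition 1 is the widest possible range. In particular, our proof does not cover $\eta<M^{-1/4}$, or values of $\zeta$ or $\delta\lambda_*$ that are $o(1/\beta)$.

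## 4 Conclusion and Future Works

Once its statement is repaired, the in-domain guarantee of [1] follows from one gradient computation and the fact that the hinge loss ignores examples with large margin. It would be interesting to find an equally short argument for vanishing effective step sizes, where the margin builds up over many iterations, or for weak signals, where the attention itself has to be learned.

## A Proof of the main theorems

Besides the Markov, Chebyshev and Chernoff inequalities, we use three standard facts.

- **(F1)** $\|W_0\|\le4\xi\sqrt{\max\{m,m_b\}}$ with probability at least $1-e^{-m_b}$ [7].
- **(F2)** For $\epsilon\le1$, the unit sphere of $\mathbb R^{m_b}$ has an $\epsilon$-net of size at most $(3/\epsilon)^{m_b}$. The maximum of a seminorm on the sphere is at most $4/3$ times its maximum on a $1/4$-net [8].
- **(F3)** For a standard Gaussian vector $w$ and nonzero $h,h'$, the signs of $w^\top h$ and $w^\top h'$ differ with probability $\angle(h,h')/\pi$. Equivalently, their product has mean $\frac2\pi\arcsin\cos\angle(h,h')$ [8].

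Note also that moving every logit by at most $\epsilon\le1$ multiplies each $s_i$ by a factor in $[e^{-2\epsilon},e^{2\epsilon}]$. It therefore changes $(s_i)_i$ by $O(\epsilon)$ in $\ell_1$.

Define

$$
\phi_W(h)=a^\top\mathrm{Relu}(Wh),\qquad g(W,h)=\sum_ia_i\mathbb 1[(Wh)_i>0]\,W_{i,\cdot}^\top .
$$

With $h=W_Vz$, $g=g(W_O,h)$ and $u=\sum_is_i\,[g^\top W_V(p_i-z)]\,p_i$, we have $F=g^\top h$. The chain rule gives

$$
\begin{gathered}
\nabla_{W_V}F=gz^\top,\qquad \nabla_{W_Q}F=W_Ku\,p_{l+1}^\top,\qquad \nabla_{W_K}F=W_Qp_{l+1}u^\top,\\
\|\nabla_{W_O}F\|\le2\beta\|W_V\|/\sqrt m,\qquad \|u\|\le8\beta^2\|g\|\|W_V\|.
\end{gathered} \tag{6}
$$

An SGD step adds $\frac\eta B\sum\mathbb 1[yF<1]\,y\nabla F$, where the sum runs over the batch.

The following lemmas are proved in Appendix B. Lemma 2 holds for all $m,m_b,\xi$. The others assume the hypotheses of Theorem 1.

**Lemma 1.** *On any task, an example is informative with probability at least $1-M^{-0.95}$.*

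**Lemma 2.** *There is an absolute constant $C_1$ such that, with probability $1-O(e^{-m_b})$,*

$$
\|g(W,h)\|\le C_1(\omega+\|W-W_0\|)\quad\text{for all }W\text{ and }h. \tag{7}
$$

The function $\phi_W$ is continuous and piecewise linear, with gradient $g(W,\cdot)$ almost everywhere. Hence (7) also bounds its Lipschitz constant. We set $C_0=80(2C_1+1)$.

**Lemma 3.** *With probability $1-O(M_1^{-2})$, we have $\|b\|\le2\omega$ and $y\phi_{W_0}(yb)\ge0.4\,\omega^2$ for both $y=\pm1$.*

**Lemma 4.** *With probability $1-O(M_1^{-1/5})$, we have $\bar\rho\ge0.4$, and each matrix of $\Psi^{(1)}$ is within $R/2$ of the corresponding matrix of $\Psi^*$.*

In Sections A.1–A.3 we work on the events of Lemmas 2–4. Condition 1 gives $R\le\omega$, $\zeta\beta\ge1$ and $\eta=\zeta/\omega\le\zeta\beta$. By (5) and (7), every $\Psi\in\mathcal S$ therefore satisfies

$$
\sup_h\|g(W_O,h)\|\le2C_1\omega,\qquad \|W_V\|\le2\zeta\beta,\qquad \|W_Q\|,\|W_K\|\le1. \tag{8}
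$$

### A.1 Proof of Theorem 1

Propositions 1 and 2 give the first claim, and Lemma 1 then gives the probability bound in the second. By (8), every example has $|F|\le8C_1\omega\zeta\beta^2$. Since $\omega\zeta=\zeta^2/\eta\le M^{0.3}$, the expected loss is at most $M^{-0.95}(1+8C_1\beta^2M^{0.3})\le M^{-1/2}$. ∎

### A.2 Proof of Proposition 1

Take $\Psi\in\mathcal S$ and an informative example. Its logits differ from their initial values by $O(\beta^2R)=o(1)$, so $\rho(\Psi)\ge1/4$. Since $\hat q^\top z=\beta y\rho(\Psi)$, equation (5) gives

$$
\|W_Vz-\theta yb\|\le2\beta(\delta+R)\le\beta,\qquad\text{where }\ \theta=\tfrac12\eta\beta^2\bar\rho\,\rho(\Psi)\ge\eta\beta^2/20 .
$$

By Lemma 3 and $\|a\|=m^{-1/2}$,

$$
y\phi_{W_O}(yb)\ge0.4\,\omega^2-R\|b\|/\sqrt m\ge\omega^2/4 .
$$

The function $\phi_{W_O}$ is positively homogeneous and, by (8), $2C_1\omega$-Lipschitz. Hence

$$
yF\ge\frac{\theta\omega^2}{4}-2C_1\omega\beta\ge\omega\beta\Big(\frac{\zeta\beta}{80}-2C_1\Big)\ge\omega\beta\ge C_0>1 .\qquad∎
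$$

### A.3 Proof of Proposition 2

By Lemma 1, the expected number of uninformative examples in the first $\lfloor M^{4/5}\rfloor$ batches is at most $BM^{-0.15}\le BM_1^{-0.3}$. So with probability at least $1-M_1^{-0.1}$, there are at most $BM_1^{-0.2}$ of them.

Lemma 4 gives $\Psi^{(1)}\in\mathcal S$. Suppose that $\Psi^{(1)},\dots,\Psi^{(t)}\in\mathcal S$ and $t+1\le M^{4/5}$. By Proposition 1, only uninformative examples contribute to the updates made at these points. By (6) and (8), each such example moves each matrix by $O(\zeta^2\beta^4/B)$. Therefore each matrix of $\Psi^{(t+1)}-\Psi^{(1)}$ has norm

$$
O(\zeta^2\beta^4M_1^{-0.2})=O(\beta^4M_1^{-0.1})\le R/2 .
$$

Together with Lemma 4, this gives $\Psi^{(t+1)}\in\mathcal S$. ∎

### A.4 Proof of Proposition 3

(a) There are training tasks $(1,j)$ and $(j',1)$. Choose $j''\notin\{1,j,j'\}$. Under either task, with positive probability, the query carries $\mu_1$ and all demonstrations carry $\mu_{j''}$. Given this event, the prompt has the same law under both tasks, while the labels are opposite. The hinge losses of one prediction for two opposite labels sum to at least $2$.

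(b) Work on the event of Lemma 2. Put $v_t=\|W_V^{(t)}\|$ and $d_t=\|W_O^{(t)}-W_0\|$. By (6) and (7),

$$
v_{t+1}\le v_t+2C_1\eta\beta(\omega+d_t),\qquad d_{t+1}\le d_t+2\eta\beta v_t/\sqrt m .
$$

Since $\omega\to0$, induction gives $v_t=O(1)$ and $d_t\to0$ for each fixed $t$. Thus $|F|\le2C_1\beta(\omega+d_T)v_T\to0$.

(c) By (F1), $\|W_O\|+\|W_V\|=O(1)$ at initialization. By (6) and $\|g\|\le\|W_O\|/\sqrt m$, each step multiplies this sum by at most $1+2\eta\beta/\sqrt m$. Since $m=\Omega(M)$, the sum is at most $e^{O(\beta)}$ at time $T$. Hence $|F|\le2\beta\|W_O\|\|W_V\|/\sqrt m=o(1)$. ∎

## B Proof of key lemmas

### B.1 Proof of Lemma 1

Say that demonstration $i$ *matches* if $j_i=j_{l+1}$, and *collides* if $k_i=k_{l+1}$. Its initial logit $\delta^2x_i^\top x_{l+1}$ is within $\beta\tau\le1$ of

$$
\delta^2\beta^2\big(\lambda_i\lambda_{l+1}\mathbb 1[i\text{ matches}]+\kappa_i\kappa_{l+1}\mathbb 1[i\text{ collides}]\big).
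$$

By Chernoff's bound, at least $\alpha l/4$ demonstrations match, except with probability $e^{-\alpha l/16}\le1/M$. By Markov's inequality, at most $le^{-\delta^2\beta^2}\le\alpha l/8$ collide, except with probability $e^{\delta^2\beta^2}/M_2$. The two failure probabilities sum to at most $M^{-0.95}$.

On the remaining event, the exponentiated logits of the matching demonstrations sum to at least

$$
(\alpha l/8)\,e^{\delta^2\beta^2\lambda_*^2-1}\ge50l/e>6el .
$$

Those of the other demonstrations sum to at most $el+le^{-\delta^2\beta^2}e^{\delta^2\beta^2+1}=2el$. The matching demonstrations all have label $y$ and receive attention at least $3/4$, so the vote is at least $1/2$. ∎

### B.2 Proof of Lemma 2

Assume the event in (F1). If $m\le m_b$, then $\|g(W,h)\|\le\|W\|/\sqrt m\le4\omega+\|W-W_0\|$, and we are done. The rest of the proof is needed only to allow arbitrarily wide perceptrons.

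Let $m>m_b$. The claim is invariant under a common rescaling of $W$, $W_0$ and $\xi$, so take $\xi=1$. Then $\omega^2=m_b/m<1$. Let $J$ be the least positive integer with $2^{-J}\le\omega$, so that $J\le2^{J-1}\le1/\omega$.

For $1\le j\le J$, let $\mathcal N_j$ be a $4^{-j}$-net as in (F2), and let $\mathcal N_0=\{0\}$. Give each $h\in\mathcal N_j$ a parent $h^-\in\mathcal N_{j-1}$ within distance $4^{1-j}$. Note that $|\mathcal N_j||\mathcal N_1|\le e^{5jm_b}$.

*Net points.* Fix $h\in\mathcal N_j$ and $v\in\mathcal N_1$, and let

$$
X_i=ma_i\big(\mathbb 1[w_i^\top h>0]-\mathbb 1[w_i^\top h^->0]\big)w_i^\top v .
$$

These variables are independent and symmetric. They satisfy $|X_i|\le|w_i^\top v|$ and, by (F3), $\Pr(X_i\ne0)\le4^{1-j}$. For $0<\theta\le1$, Cauchy–Schwarz gives

$$
\mathbb Ee^{\theta X_i}\le1+\theta^2\,\mathbb E[X_i^2e^{|X_i|}]\le\exp(C\theta^22^{-j}).
$$

Take $\theta=2^{(j-1)/2}\omega\le1$. Except with probability $e^{-6jm_b}$,

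$$
\frac1m\sum_iX_i\le C\theta2^{-j}+\frac{6j\omega^2}{\theta}\le Cj2^{-j/2}\omega .
$$

A union bound and (F2) give $\|g(W_0,h)-g(W_0,h^-)\|\le Cj2^{-j/2}\omega$ for all $j$ and all $h\in\mathcal N_j$, except with probability $\sum_je^{-jm_b}$. Since $g(W_0,0)=0$, summing along parents yields

$$
\|g(W_0,h')\|\le C\omega\quad\text{for all }h'\in\mathcal N_J. \tag{9}
$$

*Neurons near the kink.* For $h'\in\mathcal N_J$ and a unit vector $v$, let $Y_i=\mathbb 1[|w_i^\top h'|\le\omega]\,|w_i^\top v|$. The indicator has mean at most $\omega$. When it equals one, $|w_i^\top v|\le1+|w_i^\top v_\perp|$, where $v_\perp$ is the component of $v$ orthogonal to $h'$. The variable $w_i^\top v_\perp$ is independent of the indicator, so $\mathbb Ee^{Y_i}\le1+C\omega$.

Apply Chernoff's bound with failure probability $e^{-6Jm_b}$, a union bound over $\mathcal N_J\times\mathcal N_1$, and (F2). Except with probability $e^{-m_b}$,

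$$
\frac1m\sum_iY_i\le\frac43(C\omega+6J\omega^2)\le C\omega\quad\text{for all }h'\in\mathcal N_J\text{ and all unit }v. \tag{10}
$$

*Arbitrary $W$ and $h$.* We may assume $\|h\|=1$. Choose $h'\in\mathcal N_J$ within $\omega^2$ of $h$, and put $\Delta=Wh-W_0h'$. Then $\|\Delta\|\le\|W-W_0\|+4\sqrt m\,\omega^2$. The $i$-th gates at $(W,h)$ and $(W_0,h')$ can differ only if $|w_i^\top h'|\le|\Delta_i|$, so

$$
\big|\mathbb 1[(Wh)_i>0]-\mathbb 1[w_i^\top h'>0]\big|\le\mathbb 1[|w_i^\top h'|\le\omega]+|\Delta_i|/\omega .
$$

For every unit $v$, it follows that

$$
v^\top\big(g(W,h)-g(W_0,h')\big)\le\frac{\|W-W_0\|}{\sqrt m}+\frac1m\sum_iY_i+\frac{\|\Delta\|\,\|W_0\|}{m\omega}\le C(\omega+\|W-W_0\|).
$$

The last step uses (10), $\|W_0\|\le4\sqrt m$ and $\sqrt m\,\omega\ge1$. Adding (9) proves (7). ∎

### B.3 Proof of Lemma 3

The vector $b$ has law $\mathcal N(0,\frac{\omega^2}{m_b}I)$. By Chebyshev's inequality, $\|b\|^2\in[0.9\,\omega^2,1.1\,\omega^2]$ with probability $1-O(1/m_b)$. Since $\mathrm{Relu}(t)=(t+|t|)/2$,

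$$
y\phi_{W_0}(yb)=\tfrac12\|b\|^2+\tfrac y2Z,\qquad Z=\sum_ia_i|w_i^\top b| .
$$

Condition on the vectors $a_iw_i$. They determine $b$, $\|W_0\|$ and every $|w_i^\top b|$. By Gaussian symmetry, the signs of the $a_i$ remain independent and uniform. On the event above and that of (F1), the conditional second moment of $Z$ is

$$
\|W_0b\|^2/m^2\le C\omega^4/\min\{m,m_b\}.
$$

Hence $|Z|\le0.1\,\omega^2$ with probability $1-O(M_1^{-2})$, and then $y\phi_{W_0}(yb)\ge0.45\,\omega^2-0.05\,\omega^2$. ∎

### B.4 Proof of Lemma 4

All quantities below are evaluated at initialization, and $n,n'$ index the first batch. Put $\chi_n=\mathbb 1[y^nF(\Psi^{(0)};P^n)<1]$. Write $z_n=\bar x_n+\beta y^n\rho_n\hat q$, where $\bar x_n=\sum_is_i^n(x_i^n,0)$. The vector $h_n$ is $\delta z_n$ padded with zeros.

Almost surely, $\mathbb 1[w_i^\top h_n>0]=\frac12(1+\mathrm{sgn}(w_i^\top h_n))$ whenever $\rho_n\ne0$. Hence

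$$
\frac1B\sum_n\rho_ng_n=\frac12(\bar\rho\,b+r),\qquad r:=\frac1B\sum_n\rho_n\sum_ia_i\,\mathrm{sgn}(w_i^\top h_n)\,w_i .
$$

By (5) and (6),

$$
W_V^{(1)}-W_V^*=\frac\eta B\sum_n\chi_ny^ng_n\bar x_n^\top+\eta\beta\Big(\frac r2-\frac1B\sum_n(1-\chi_n)\rho_ng_n\Big)\hat q^\top. \tag{11}
$$

We bound three quantities in expectation.

*Feature overlap.* Let

$$
D_{nn'}=|\bar x_n^\top\bar x_{n'}|+|(x_{l+1}^n)^\top x_{l+1}^{n'}|,\qquad D=B^{-2}\sum_{n,n'}D_{nn'} .
$$

Because the tasks cover the patterns uniformly, each $j_i$ is uniform on $[M_1]$. So inputs $x,x'$ from different examples satisfy

$$
\mathbb E|x^\top x'|\le\beta^2/M_1+\beta^2/M_2+4\beta\tau=O(\beta^2/M_1).
$$

The initial logits have absolute value at most $4\delta^2\beta^2$, so $s_i^n\le e^{\beta^2/2}/l$. The terms with $n=n'$ contribute at most $8\beta^2/B$. Thus $\mathbb ED=O(e^{\beta^2}\beta^2/M_1)\le M_1^{-0.9}$.

*Exceptional examples.* Let $\gamma$ be the fraction of the batch that is uninformative or has $\chi_n=0$. For a fixed prompt, averaging over $a$ and $W_0$ gives

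$$
\mathbb EF^2\le\xi^2\|h\|^2/m\le\omega^2\beta^2/m_b\le\beta^2M_1^{-0.9},
$$

because $\omega=\zeta/\eta\le M_1^{1/20}M^{1/4}$. Together with Lemma 1, this gives $\mathbb E\gamma\le M_1^{-0.8}$.

*The remainder $r$.* Average first over $a$ and $W_0$. Cross terms between neurons vanish, and $\|w_i\|$ is independent of the direction of $w_i$. By (F3),

$$
\mathbb E\|r\|^2=\frac{2\omega^2}{\pi B^2}\sum_{n,n'}\mathbb E\big[\rho_n\rho_{n'}\arcsin\cos\angle(z_n,z_{n'})\big], \tag{12}
$$

where terms with $\rho_n\rho_{n'}=0$ are zero.

Let $\tilde\rho_n,\tilde c_n\in[-1,1]$ be the values of $\rho_n$ and $\beta\rho_n/\|z_n\|$ after deleting the noise from example $n$, with $0/0=0$. The deletion changes the logits and $\rho_n$ by $O(\beta\tau)$, and $z_n$ by $O(\beta^2\tau)$. Informative examples have $\|z_n\|\ge\beta/2$. For two informative examples we therefore get

$$
\cos\angle(z_n,z_{n'})=\frac{\beta^2y^ny^{n'}\rho_n\rho_{n'}+\bar x_n^\top\bar x_{n'}}{\|z_n\|\|z_{n'}\|}=y^ny^{n'}\tilde c_n\tilde c_{n'}+O(D_{nn'}+\beta\tau).
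$$

The function $\arcsin$ is odd and $\frac12$-Hölder on $[-1,1]$. So for such a pair, the expression in brackets in (12) equals

$$
y^ny^{n'}\tilde\rho_n\tilde\rho_{n'}\arcsin(\tilde c_n\tilde c_{n'})+O\big(\sqrt{D_{nn'}+\beta\tau}\big). \tag{13}
$$

For any other pair, (13) holds with error $O(1)$.

Now exchange $\mu_{j_+}$ with $\mu_{j_-}$ and negate all labels in a noiseless example. This preserves its law, leaves $(\tilde\rho_n,\tilde c_n)$ unchanged, and negates $y^n$. The first term of (13) thus has mean zero when $n\ne n'$. By Jensen's inequality and Lemma 1,

$$
\mathbb E\|r\|^2/\omega^2=O\big(\sqrt{\mathbb ED+\beta\tau}+M^{-0.95}+1/B\big)\le M_1^{-0.4}.
$$

*Conclusion.* By Markov's inequality, $D$, $\gamma$ and $\|r\|^2/\omega^2$ are all at most $M_1^{-0.2}$ with probability $1-O(M_1^{-0.2})$. In that case $\bar\rho\ge(1-\gamma)/2-\gamma\ge0.4$.

Work also on the event of Lemma 2, so that $\|g_n\|\le C_1\omega$ and $\|u_n\|\le C_1\omega\beta^2$. For any vectors $v_n$, expanding the squared Frobenius norm gives

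$$
\Big\|\frac1B\sum_nv_n\bar x_n^\top\Big\|,\ \ \Big\|\frac1B\sum_nv_n(p_{l+1}^n)^\top\Big\|\ \le\ \sqrt D\,\max_n\|v_n\| .
$$

Applying this to (11) and (6) yields

$$
\|W_V^{(1)}-W_V^*\|=O(\zeta\beta M_1^{-0.1}),\qquad \|W_Q^{(1)}-W_Q^{(0)}\|,\ \|W_K^{(1)}-W_K^{(0)}\|=O(\zeta\beta^2M_1^{-0.1}).
$$

Finally, (6) gives $\|W_O^{(1)}-W_0\|\le\eta\beta/\sqrt m\le\zeta\beta^2/M_1$. All four bounds are $O(\beta^2M_1^{-1/20})\le R/2$. ∎

## C Related works

**Theoretical analysis of learning and generalization of neural networks.** Analyzing a single gradient step is an established method for two-layer networks [9, 10], and [9] shows that this step is approximately rank one. Lemma 3 is close in spirit to [12], where one gradient step on the input changes the sign of a random ReLU network. A width-independent Lipschitz bound for random shallow networks is due to [13]. Lemma 2 is a variant that is uniform over perturbed weights, proved by standard chaining. Counting only the examples that trigger an update goes back to the perceptron, and is used for networks with hinge loss in [14].

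**Theoretical study on in-context learning.** The closest works are [1] and [2]. The model, the target theorem, the select-and-decode mechanism and the Chernoff count of matching demonstrations come from [1]. The setting of [2] has constant $\beta$, $M_2=O(M_1)$, no additive noise and $\xi=m^{-1/2}$, and we make no claim about its theorems. Oko et al. [11] use a one-step analysis for in-context regression, within a procedure that trains the layers in separate stages. Here all four matrices are trained together throughout, and the hinge loss is what makes the first step decisive.
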